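\documentclass[a4paper]{article}
\usepackage{geometry,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\AG}{\mathtt{AG}}
\newcommand{\AC}{\mathtt{AC}}
\newcommand{\ST}{\mathtt{ST}}
\newcommand{\out}{\mathtt{out}}
\newcommand{\X}{\mathtt{X}}
\newcommand{\SID}{\mathtt{SID}}
\newcommand{\Grand}{\mathsf{Grand}}
\newcommand{\Single}{\mathsf{Single}}
\newcommand{\Clear}{\mathsf{Clear}}
\newcommand{\Bd}{\mathsf{Bd}}
\newcommand{\pin}{\mathsf{pin}}
\newcommand{\col}{\mathsf{col}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\ZZ}{\mathcal{Z}}

\title{One more axiom makes single-coalition-first semantics\\ as hard as second-order logic}
\author{Claude}
\date{Autonomous unpublished manuscript}

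\begin{document}
\maketitle

\begin{abstract}
\noindent Chen and Ju showed that seven kinds of models yield the same valid formulas, for each of the eight combinations of seriality, independence of agents, and determinism. We study how far this equivalence extends when frames must validate further one-step axioms, that is, axioms in which every atom lies under exactly one modality. For at least two agents and each of the eight combinations, we construct a single one-step axiom with the following properties. The logics of its grand-coalition-first, clear, and tree-like frames are decidable. The logic of its single-coalition-first frames is many-one equivalent to validity in full second-order logic, which is the highest complexity that a single axiom can give. For serial, independent, deterministic frames, we also determine when the equivalence survives. The one-step extensions on which all seven kinds agree are exactly the countably many logics defined by downward closed restrictions on the numbers of actions.
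\end{abstract}

\section{Introduction}

\subsection{Coalition logics and their seven kinds of models}

In Coalition Logic \cite{Pau02}, the formula $[C]\phi$ says that coalition $C$ can act so as to guarantee $\phi$. Its standard models are serial, independent, and deterministic. Li and Ju \cite{LJ25,LJ24} made each of these assumptions optional and axiomatized the resulting eight logics.

Chen and Ju \cite{CJ25} compared seven kinds of models for these logics. Four are kinds of action models, each included in the preceding one:
\[
\text{grand-coalition-first}\ \supseteq\ \text{single-coalition-first}\ \supseteq\ \text{clear}\ \supseteq\ \text{tree-like}.
\]
The other three are the neighborhood counterparts of the last three. In a single-coalition-first model, the outcomes of a joint action are obtained by intersecting the outcome sets of the individual actions. In a clear model, an outcome reveals the action profile that produced it. Their main theorem is that the choice among the seven kinds does not affect any of the eight logics.

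Under the three standard assumptions, related equivalences were proved by Goranko and Jamroga \cite{GJ04}. Laroussinie, Markey, and Oreiby \cite{LMO08} gave a polynomial translation from explicitly presented concurrent game structures to alternating transition systems, where outcomes are also obtained by intersection. More recently, Chen, Ju, and \AA gotnes proved representation theorems for the powers in grand-coalition-first frames, for two agents \cite{CJA26a} and for the classes that do not assume independence \cite{CJA26b}.

\subsection{One-step axioms}

There are many coalition logics besides the eight. Wang and Dou \cite{WD26} found infinitely many between the weakest and the strongest of them. It is therefore natural to ask for which axioms the seven kinds remain interchangeable.

The axioms for seriality, independence, and determinism are \emph{one-step} formulas: every atom in them lies under exactly one modality. Such axioms are usually harmless. Lewis \cite{Lew74} proved that modal logics given by finitely many axioms without nested modalities are decidable and complete for finite neighborhood frames. See \cite{Sch07,FS20} for the later coalgebraic theory.

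With nested modalities, the situation is different. Thomason \cite{Tho75} reduced second-order validity to validity in the Kripke frames of one fixed modal formula. We show that single-coalition-first frames reach this complexity without any nesting.

\subsection{Our work}

Suppose there are at least two agents. Fix a combination of the three assumptions and a set of one-step axioms, and consider the frames of each kind that meet the assumptions and validate the axioms. The seven kinds then give at most three logics. We prove the following.

\begin{enumerate}
\item For each of the eight combinations, there is one axiom for which the three logics are as follows (Theorem \ref{main}):
\begin{center}
\begin{tabular}{ll}
grand-coalition-first frames & decidable;\\
single-coalition-first frames & equivalent to second-order validity;\\
clear or tree-like frames & decidable.
\end{tabular}
\end{center}
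In particular, the middle logic has no sound and complete effective proof system.

\item Behind this is a general reduction. Consequence over Kripke frames, for formulas of any depth, embeds into consequence between one-step formulas over single-coalition-first frames (Theorem \ref{embedding}). The same holds for finite frames. As a result, no computable function of a one-step axiom and a formula bounds the size of their smallest finite single-coalition-first model, when one exists (Corollary \ref{cor}).

\item Under all three assumptions, the seven kinds agree exactly when the logic of the grand-coalition-first frames can be defined by a downward closed restriction on the numbers of actions (Theorem \ref{bounded}).
\end{enumerate}

The reduction stores a whole Kripke frame, together with its power set, in the game played at one state. There are two difficulties. Validity in a frame ranges over all valuations, so atoms cannot simply be reserved as names for parts of the game. We build games in which one formula forces the intended naming. Also, $[C]$ detects only supersets of outcome sets, whereas the coding needs the sets themselves. We recover them from the intersection condition.

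\paragraph{Structure of the paper}
\begin{itemize}
\item Section \ref{settings} fixes the terminology and defines the three logics.
\item Section \ref{tame} treats grand-coalition-first frames, and clear frames under all three assumptions.
\item Section \ref{det} codes Kripke frames by deterministic single-coalition-first games.
\item Section \ref{nondet} removes the need for determinism.
\item Section \ref{results} derives the main results, and Section \ref{end} lists two remaining questions.
\end{itemize}

\section{General settings}\label{settings}

\subsection{Language and frames}

Let $\AG$ be a finite set of at least two agents. Formulas are built from $\top$ and countably many atoms by Boolean connectives and operators $[C]$, for $C\subseteq\AG$. We write $\Box$ for $[\emptyset]$ and $\Diamond$ for $\neg\Box\neg$. A \emph{one-step formula} is a Boolean combination of formulas $[C]\theta$ with $\theta$ propositional.

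\begin{definition}[Games]
A \emph{game} consists of a nonempty set $\AC$ of actions and a function $\out$ that assigns a set to each profile $\sigma\in\AC^{\AG}$. The union $W$ of these sets is its set of \emph{outcomes}. For $\sigma_C\in\AC^C$, put
\[
\out_C(\sigma_C)=\bigcup\{\out(\sigma)\mid \sigma_C\subseteq\sigma\}.
\]
If this set is nonempty, $\sigma_C$ is \emph{available} and the set is an \emph{actual power} of $C$. We say that $C$ \emph{can force} $P$ if $P$ includes an actual power of $C$. The game is:
\begin{itemize}
\item \emph{serial} ($\mathtt S$) if $W\neq\emptyset$;
\item \emph{independent} ($\mathtt I$) if the union of available joint actions of disjoint coalitions is always available;
\item \emph{deterministic} ($\mathtt D$) if no profile has two outcomes;
\item \emph{single-coalition-first} if $\out_C(\sigma_C)=\bigcap_{i\in C}\out_{\{i\}}(\sigma_C|_{\{i\}})$ for all $C\neq\emptyset$ and all $\sigma_C$;
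\item \emph{clear} if distinct profiles have disjoint outcome sets.
\end{itemize}
\end{definition}

The letter $\X$ ranges over the eight subsets of $\{\mathtt S,\mathtt I,\mathtt D\}$. An \emph{$\X$-game} has at least the properties in $\X$.

\begin{definition}[Frames]
A \emph{grand-coalition-first frame}, or simply a \emph{frame}, consists of a nonempty set $\ST$ of states and, for each state, a game whose outcomes are states. It is an $\X$-frame, single-coalition-first, or clear if all its games are so. It is \emph{tree-like} if it has a root from which each state is reached by exactly one finite sequence of profiles and outcomes. It is \emph{finite} if $\ST$ is finite.
\end{definition}

Under a valuation, $[C]\phi$ is true at a state if $C$ can force the truth set of $\phi$ in the game at that state. A frame \emph{validates} a formula if the formula is true at all states under all valuations. These frames are the action models of \cite{CJ25} without their labeling functions; a common action set is obtained by adding unavailable actions.

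A one-step formula can be evaluated in a single game, given a valuation on its outcomes. A frame validates such a formula if and only if all its games do. Every serial game occurs in a frame with no other games: take $\ST=W$ and play the game at every state.

\subsection{Three logics for seven kinds of frames}

\begin{definition}
Let $\Gamma$ be a set of one-step formulas. Then $\Grand_\X(\Gamma)$ is the set of formulas valid in all $\X$-frames that validate $\Gamma$. Restricting to single-coalition-first frames gives $\Single_\X(\Gamma)$, and restricting to clear frames gives $\Clear_\X(\Gamma)$.
\end{definition}

We use three results of \cite{CJ25}. First, tree-like frames are clear, and clear frames are single-coalition-first. Second, the three kinds of neighborhood $\X$-frames are exactly the systems of actual powers of single-coalition-first, clear, and tree-like $\X$-frames. Third, a model can be unravelled from any state into a tree-like model, preserving truth and $\X$. The states of the unravelling are histories, and the outcomes of $\sigma$ at a history $h$ are the histories $(h,\sigma,w)$, where $w$ is an outcome of $\sigma$ at the last state of $h$.

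\begin{fact}\label{three}
We have $\Grand_\X(\Gamma)\subseteq\Single_\X(\Gamma)\subseteq\Clear_\X(\Gamma)$. The tree-like $\X$-frames validating $\Gamma$ have the logic $\Clear_\X(\Gamma)$. Each neighborhood kind gives the same logic as its action counterpart.
\end{fact}

\begin{proof}
The inclusions follow from the first result. The last claim follows from the second, since truth depends only on actual powers. Each game in the unravelling of a clear frame is isomorphic to an original game, by $(h,\sigma,w)\mapsto w$. So this unravelling still validates $\Gamma$.
\end{proof}

For frames that are not clear, unravelling can duplicate outcomes and destroy the validity of $\Gamma$. Here is a small illustration.

\begin{example}
Let $\AG=\{a,b\}$ and $\X=\SID$. Let $\Gamma$ consist of $\neg\bigwedge_{j=1}^4\Diamond(p_j\wedge\bigwedge_{j'\neq j}\neg p_{j'})$, which allows at most three outcomes.

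Matching pennies refutes $[a]p\vee[a]\neg p\vee[b]p\vee[b]\neg p$. In a single-coalition-first $\SID$-game, however, every actual power of $a$ meets every actual power of $b$ exactly once. If none were a singleton, each agent would need two of the three pairs of outcomes, and the agents would share a pair. So the formula belongs to $\Single_\SID(\Gamma)$.

In a clear $\SID$-game with at most three outcomes, one agent has a single available action. So $[\AG]p\to[a]p\vee[b]p$ belongs to $\Clear_\SID(\Gamma)$. It fails in the single-coalition-first game where $a$ has the actual powers $\{x\},\{y,z\}$ and $b$ has $\{x,y\},\{x,z\}$.
\end{example}

\section{Grand-coalition-first frames and clear frames}\label{tame}

\subsection{Small games and small frames}

Two games with the same outcomes are \emph{equivalent} if every coalition can force the same sets in both. The \emph{image} of a game under a map $f$ is obtained by replacing each $\out(\sigma)$ by $f[\out(\sigma)]$. A coalition can force $P$ in the image if and only if it can force $f^{-1}[P]$ in the game. So an image of an $\X$-game validating $\Gamma$ is again such a game.

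\begin{lemma}\label{filtration}
Let $\mathcal K$ be a class of games closed under images. If $\chi$ is satisfiable in a frame with all games in $\mathcal K$, then it is satisfiable in such a frame with at most $2^{|\chi|}$ states.
\end{lemma}

\begin{proof}
Let $f$ send each state to the set of subformulas of $\chi$ true there. The new states are the values of $f$. At each value, play the image under $f$ of the game at one of its preimages, and make an atom true if it belongs to the value. By induction, a subformula of $\chi$ is true at a value if and only if it belongs to it.
\end{proof}

\begin{lemma}\label{small}
Every $\X$-game with a finite number $n$ of outcomes is equivalent to an $\X$-game with at most $N(n)=(n+1)2^{n+|\AG|}$ actions. This also holds for one agent.
\end{lemma}

\begin{proof}
The case $n=0$ is trivial. Otherwise, identify $W$ with $\mathbb Z_n$. A \emph{claim} is a pair $(C,P)$ such that $C$ can force $P\subseteq W$. Call $(\emptyset,W)$ the trivial claim. A new action names a claim and an element of $\mathbb Z_n$. If $\mathtt I\in\X$, all profiles are available. Otherwise, a profile is available when at most one nontrivial claim is named in it.

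A claim $(C,P)$ is \emph{upheld} if all members of $C$ name it. Distinct upheld claims have disjoint coalitions. For an available profile, let $Z$ be the intersection of the sets of the upheld claims. The union of their coalitions can force $Z$ in the old game, so $Z\neq\emptyset$. If $\mathtt D\notin\X$, the outcome set is $Z$. If $\mathtt D\in\X$, the outcome is the image of the sum of the named numbers under a fixed map from $W$ onto $Z$. This defines an $\X$-game.

If $C$ can force $P$ in the old game, it does so in the new one by naming $(C,P)$. Conversely, take an available new joint action of $C$, and let all other agents name the trivial claim. The resulting set $Z$ can be forced by $C$ in the old game. If $\mathtt D\notin\X$ or $C\neq\AG$, every member of $Z$ is an outcome of the joint action. In the remaining case the outcome set is a singleton, which $\AG$ can force in the old game by determinism.
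\end{proof}

\begin{fact}\label{grand}
For every $\X$ and one-step formula $\phi$, the logic $\Grand_\X(\phi)$ is decidable.
\end{fact}

\begin{proof}
By the two lemmas, it suffices to inspect frames with computably bounded numbers of states and actions.
\end{proof}

\paragraph{Remarks}
This subsection uses known methods. Lemma \ref{filtration} is the filtration familiar from one-step logics \cite{Lew74,Sch07}. Lemma \ref{small} adapts the standard construction of a game from an effectivity function \cite{Pel98,Pau02,BEGM10}. Representation without independence is treated in \cite{CJA26b}.

\subsection{The extensions of Coalition Logic on which the seven kinds agree}

An $\SID$-game amounts to a surjection $\prod_{i\in\AG}A_i\to W$, where $A_i$ is the set of available actions of $i$. Its \emph{size} is $(|A_i|)_{i\in\AG}$. It is clear exactly when the surjection is a bijection.

A \emph{down-set} is a set $\DD\subseteq\{1,2,\dots\}^{\AG}$ that is downward closed in the coordinatewise order. Let $\Bd(\DD)$ be the logic of the $\SID$-frames all of whose games have sizes in $\DD$.

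\begin{theorem}\label{bounded}
Let $\Gamma$ be any set of one-step formulas.
\begin{enumerate}
\item There are countably many logics $\Bd(\DD)$, and each is decidable.
\item $\Clear_\SID(\Gamma)=\Bd(\DD)$ for some down-set $\DD$.
\item The seven kinds of $\SID$-frames validating $\Gamma$ give the same logic if and only if $\Grand_\SID(\Gamma)=\Bd(\DD)$ for some down-set $\DD$. Every $\Bd(\DD)$ arises in this way.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) By Dickson's lemma, the complement of $\DD$ has finitely many minimal elements. So there are countably many down-sets. Fix $t\geq1$ that bounds all coordinates of these elements. A vector belongs to $\DD$ if and only if it does after its coordinates are truncated at $t$. Let $\mathcal K_\DD$ consist of the $\SID$-games, possibly infinite, whose truncated size is in $\DD$. This class is closed under images.

Take a game in $\mathcal K_\DD$ with a finite number $n$ of outcomes. Let $E$ be the set of agents with fewer than $t$ available actions. If $E\neq\AG$, view the game as an $\SID$-game of $\AG\setminus E$ whose outcomes are functions $\prod_{i\in E}A_i\to W$. Apply Lemma \ref{small} to it, and read the result as a game of $\AG$ again.

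The new game is equivalent to the old one. Indeed, $C$ can force $P$ exactly when, for some joint action $\tau$ of $C\cap E$, the coalition $C\setminus E$ can force the set of functions sending every extension of $\tau$ into $P$. Agents in $E$ keep their actions, and the others have at most $N(n^{t^{|\AG|}})$. The truncated size has not increased, so the new size is in $\DD$.

Together with Lemma \ref{filtration}, this shows that a formula satisfiable with games in $\mathcal K_\DD$ is satisfiable in a computably bounded frame with sizes in $\DD$. Hence $\Bd(\DD)$ is decidable, and it is also the logic of the frames with games in $\mathcal K_\DD$.

(2) Let $\DD_\Gamma$ be the set of sizes of finite clear $\SID$-games validating $\Gamma$. Any $\SID$-game whose size is at most that of a clear $\SID$-game is equivalent to an image of the latter: use surjections between the action sets. So $\DD_\Gamma$ is a down-set, and every clear $\SID$-game validating $\Gamma$ lies in $\mathcal K_{\DD_\Gamma}$. Thus $\Bd(\DD_\Gamma)\subseteq\Clear_\SID(\Gamma)$. Conversely, unravelling a frame with sizes in $\DD_\Gamma$ produces clear games of the same sizes, and these validate $\Gamma$.

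(3) Necessity follows from (2). Suppose $\Grand_\SID(\Gamma)=\Bd(\DD)$. Then $\Gamma\subseteq\Bd(\DD)$, so $\DD\subseteq\DD_\Gamma$. Hence $\Clear_\SID(\Gamma)=\Bd(\DD_\Gamma)\subseteq\Grand_\SID(\Gamma)$, and Fact \ref{three} applies.

Finally, given $\DD$, let $\Gamma$ consist of the one-step members of $\Bd(\DD)$. Clearly $\Grand_\SID(\Gamma)\subseteq\Bd(\DD)$. Take an $\SID$-game validating $\Gamma$ with finitely many outcomes. Using one atom per outcome, write a one-step formula saying that these atoms partition the outcomes and listing which of their unions each coalition can and cannot force. Its negation is not in $\Gamma$. So it is satisfiable in a game with size in $\DD$, and an image of that game is equivalent to the given one. Lemma \ref{filtration} now gives the other inclusion.
\end{proof}

\section{Coding Kripke frames by deterministic games}\label{det}

\subsection{Tables}

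From now on, fix an agent $a$ and write $b$ for the coalition $\AG\setminus\{a\}$. Given a valuation, we identify a propositional formula with its truth set.

\begin{definition}[Tables]
A \emph{table} is a triple $(W,\ZZ_a,\ZZ_b)$, where $\ZZ_a$ and $\ZZ_b$ are families of subsets of $W$, called \emph{rows} and \emph{columns}. It is \emph{exact} if every row meets every column in exactly one point and no row properly includes another.

A \emph{table formula} is a one-step formula using only $[a]$, $[b]$, and $\Box$. In a table, $[a]\theta$ means that $\theta$ includes a row, $[b]\theta$ that it includes a column, and $\Box\theta$ that it includes $W$.
\end{definition}

The table of a serial game has the actual powers of $a$ as rows and those of $b$ as columns. It agrees with the game on table formulas. Let $\mathsf{si}$ be the conjunction of $\Box\top$ and the formulas $[C]p\wedge[C']q\to[C\cup C'](p\wedge q)$ for all disjoint $C,C'$.

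\begin{lemma}\label{tables}
\begin{enumerate}
\item A single-coalition-first game validates $\mathsf{si}$ if and only if it is serial and independent. In that case, the actual powers of $\AG$ are the intersections of a row with a column. If the game is also deterministic, its table is exact.
\item Suppose that the rows of a table cover $W\neq\emptyset$, that its columns cover $W$, and that every row meets every column. Then it is the table of a single-coalition-first $\mathtt{SI}$-game, which is deterministic if the table is exact.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Serial independent games validate $\mathsf{si}$. Conversely, $\Box\top$ gives seriality. Interpret $p$ and $q$ as the outcome sets of available joint actions of disjoint coalitions. By $\mathsf{si}$ their intersection is nonempty, and it is the outcome set of the combined action. This gives independence and the description of the powers of $\AG$. Under determinism, these powers are singletons. If a row $U'$ properly included a row $U$, a column through a point of $U'\setminus U$ would meet $U'$ twice.

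(2) Let $a$ choose a row and a second agent choose a column. Give every other agent one available action. The outcome set is the intersection of the chosen sets. By the covering assumptions, the outcome set of the choice of a row or column is that row or column itself.
\end{proof}

\subsection{The table of a Kripke frame}

Let $F=(M,R)$ be a Kripke frame, with $M\neq\emptyset$. For $Z\subseteq M$, let $f_1(Z)$ be the set of points with no successor in $Z$, and $f_2(Z)$ the set of points with no predecessor in $Z$. Then
\begin{equation}\label{galois}
Z'\subseteq f_1(Z)\iff Z\subseteq f_2(Z').
\end{equation}
Fix a bijection $\nu:\{0,1\}^3\to\{1,\dots,8\}$.

\begin{definition}[The table $T(F)$]
The points of $T(F)$ are:
\begin{itemize}
\item the \emph{cells} $(i,m,v)$, for $i\in\{0,1,2\}$, $m\in M$, and $v\in\{0,1\}$;
\item $38$ \emph{tags}, namely $t_0$, $t_1$, and $t_{u,j}$ for $u=(u_0,u_1,u_2)\in\{0,1\}^3$ and $1\leq j\leq\nu(u)$.
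\end{itemize}
For $Z_0,Z_1,Z_2\subseteq M$ and $u\in\{0,1\}^3$, put
\begin{align*}
\langle Z_0,Z_1,Z_2\rangle&=\{(i,m,1)\mid m\in Z_i\}\cup\{(i,m,0)\mid m\notin Z_i\},\\
K_u&=\{(i,m,u_i)\mid i\in\{0,1,2\},\ m\in M\}.
\end{align*}
The rows are the pairs $\{(i,m,0),(i,m,1)\}$ and the set of all tags. The columns are
\[
\langle Z,Z,Z\rangle\cup\{t_0\},\qquad
\langle Z,f_1(Z),f_2(Z)\rangle\cup\{t_1\},\qquad
K_u\cup\{t_{u,j}\},
\]
for all $Z\subseteq M$ and all $u,j$.
\end{definition}

The rows partition the points, the columns cover them, and each column selects one point from each row. So $T(F)$ is exact and meets the assumptions of Lemma \ref{tables}(2).

The columns through $t_0$ link the three copies of $M$, and those through $t_1$ record $R$. The remaining columns will allow a formula to recognize the parts of the table.

Take $44$ atoms, called \emph{colors}: six atoms $c_{i,v}$, and atoms $d_0,d_1,d_{u,j}$ corresponding to the tags. They form four \emph{blocks}: the three sets $\{c_{i,0},c_{i,1}\}$ and the set of tag colors. Write
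\[
c_i=c_{i,0}\vee c_{i,1},\qquad c=c_0\vee c_1\vee c_2,\qquad k_u=c_{0,u_0}\vee c_{1,u_1}\vee c_{2,u_2}.
\]
Let $\pin$ be the conjunction of the following formulas:
\begin{itemize}
\item[(P1)] $\Box(\text{exactly one color is true})$;
\item[(P2)] $\neg[a]\neg(x_0\vee x_1\vee x_2\vee x_3)$, for every choice $x_0,\dots,x_3$ of one color from each block;
\item[(P3)] $[a]c_0\wedge[a]c_1\wedge[a]c_2\wedge[a]\neg c$;
\item[(P4)] $[b](d_h\vee(c\wedge\neg c_{0,v}))$, for $h,v\in\{0,1\}$;
\item[(P5)] $[b](d_{u,j}\vee k_u)$ for all $u,j$, and $[b](d_0\vee k_{000})$.
\end{itemize}
Note that (P2) says that every row displays all the colors of some block. The \emph{standard coloring} of $T(F)$ gives $(i,m,v)$ the color $c_{i,v}$ and each tag its corresponding color. It satisfies $\pin$; for (P4), use $Z=\emptyset$ and $Z=M$.

\begin{lemma}[The coloring is forced]\label{rigid}
Every valuation satisfying $\pin$ in $T(F)$ agrees with the standard coloring on $d_0$, $d_1$, and all $c_{i,v}$.
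\end{lemma}

\begin{proof}
By (P1) and (P2), each two-point row has the colors $c_{i,0},c_{i,1}$ for some $i$. So each $k_u$ contains exactly one point of each such row. By (P3), the row of tags has only tag colors, and by (P2) it has each of them exactly once.

Fix $h$. The two columns provided by (P4) pass through the tag colored $d_h$. They differ on any row included in $c_0$, and such a row exists by (P3). Since each $t_{u,j}$ lies in only one column, the tags colored $d_0,d_1$ are $t_0,t_1$ in some order.

Hence the colors $d_{u,j}$ are assigned bijectively to the tags $t_{u',j'}$. If $t_{u',j'}$ has color $d_{u,j}$, then (P5) gives $K_{u'}\subseteq k_u$, and so $K_{u'}=k_u$. Thus $u'$ depends only on $u$; write $u'=\rho(u)$. The map $\rho$ is onto, so it is a permutation. Counting tags gives $\nu(\rho(u))=\nu(u)$. Hence $\rho$ is the identity and $k_u=K_u$ for all $u$.

Now $c_{i,v}=\bigcap\{k_u\mid u_i=v\}$ has its standard value. Finally, $K_{000}\cup\{t_1\}$ is not a column, because $f_1(\emptyset)=M$. By the last formula in (P5), $t_0$ has color $d_0$.
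\end{proof}

\subsection{Expressing laws about columns}

A \emph{colored table} is an exact table with a valuation of the colors that satisfies $\pin$. A formula \emph{holds} in it if the formula is true under all valuations of the remaining atoms. An \emph{$i$-row} is a row included in $c_i$. A column has \emph{type} $h\in\{0,1\}$ if it is included in $c\vee d_h$. Put
\[
\col_h(\theta)=[b](\theta\wedge(c\vee d_h)).
\]
We need two groups of axioms:
\begin{itemize}
\item[(A1)] $[a](c_i\wedge p)\to[a](c_i\wedge p\wedge(c_{i,v}\to q))\vee[a](c_i\wedge p\wedge(c_{i,v}\to\neg q))$, for all $i,v$;
\item[(A2)] $\neg[a](c_i\wedge\neg p)\to\col_h(c_i\to p)$, for $(h,i)\in\{(0,0),(0,1),(0,2),(1,0)\}$.
\end{itemize}
Call a colored table \emph{paired} if, for each $i$, every $i$-row consists of one point of color $c_{i,0}$ and one of color $c_{i,1}$.

\begin{lemma}\label{paired}
A colored table is paired if and only if (A1) holds in it.
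\end{lemma}

\begin{proof}
In a paired table, a row witnessing the antecedent witnesses one of the disjuncts. Conversely, an $i$-row $U$ displays both colors by (P2). Suppose it has distinct points $w,w'$ of color $c_{i,v}$. With $p=U$ and $q=\{w\}$, (A1) yields a row properly included in $U$. This contradicts exactness.
\end{proof}

Consider a paired table. A column $Y$ meets an $i$-row $U$ in one point. If that point has color $c_{i,v}$, we say that $Y$ has \emph{value} $v$ on $U$.

Suppose two $i$-rows share a point of color $c_{i,v}$. A column containing that point has value $v$ on both, and any other column has value $1-v$ on both. Let $M_i$ be the set of classes of $i$-rows under the equivalence relation generated by overlap. It is nonempty by (P3). Each column $Y$ therefore determines a set $Y^i\subseteq M_i$, consisting of the classes on which it has value $1$.

\begin{definition}[Laws]
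A \emph{law} is a statement of the form ``for all columns $y_1,\dots,y_n$ of types $h_1,\dots,h_n$, $\Xi$''. Here $\Xi$ is a Boolean combination of equations. Each equation has its own index $i$ and equates two Boolean set terms in $y_1^i,\dots,y_n^i$, evaluated in $\mathcal P(M_i)$.
\end{definition}

\begin{lemma}\label{laws}
From a law $L$ one can compute a table formula $L^\sharp$ such that, in every paired table, $L$ is true if and only if $L^\sharp$ holds.
\end{lemma}

\begin{proof}
Treat $y_1,\dots,y_n$ as atoms. For each $i$ and $(v_1,\dots,v_n)\in\{0,1\}^n$, consider
\[
[a]\Big(c_i\wedge\bigwedge_{j}(c_{i,v_j}\to y_j)\Big)
\qquad\text{and}\qquad
\neg[a]\Big(c_i\wedge\bigwedge_{j}(c_{i,1-v_j}\to\neg y_j)\Big).
\]
Both formulas remain true when the sets $y_j$ are enlarged. Suppose the $y_j$ are columns. Then the first formula says that there is an $i$-row on which every $y_j$ has value $v_j$, and the second says that there is none.

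An equation says that certain patterns of values do not occur. On columns, it is therefore equivalent to a conjunction of formulas of the second form, and its negation is equivalent to a disjunction of formulas of the first form. Push the negations in $\Xi$ down to the equations and make these replacements. The result $\Xi^\sharp$ is monotone in the $y_j$ and agrees with $\Xi$ on columns. Put
\[
L^\sharp=\Big(\bigwedge_j\col_{h_j}(y_j)\Big)\to\Xi^\sharp.
\]
If $L^\sharp$ holds, interpreting the $y_j$ as columns gives $L$. Conversely, assume $L$ and take a valuation satisfying the antecedent. Each $y_j$ includes a column of type $h_j$. The formula $\Xi^\sharp$ is true of these columns, and by monotonicity it is true of the $y_j$.
\end{proof}

\subsection{Recovering a Kripke frame from a table}

We use the following two laws:
\begin{itemize}
\item[$L_1$:] for all $y,z$ of type $0$, the inclusions $y^0\subseteq z^0$, $y^1\subseteq z^1$, and $y^2\subseteq z^2$ are equivalent;
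\item[$L_2$:] for all $y,z$ of type $1$ and $\hat y,\hat z$ of type $0$, if $y^0=\hat y^0$ and $z^0=\hat z^0$, then $\hat z^1\subseteq y^1$ if and only if $\hat y^2\subseteq z^2$.
\end{itemize}

A paired table \emph{codes} $F=(M,R)$ if $M_0,M_1,M_2$ can be identified with $M$ so that the following holds. The triples $(Y^0,Y^1,Y^2)$ of the columns of type $0$ are exactly the triples $(Z,Z,Z)$, and those of the columns of type $1$ are exactly the triples $(Z,f_1(Z),f_2(Z))$, for $Z\subseteq M$.

\begin{lemma}\label{decode}
A paired table in which (A2) holds and $L_1,L_2$ are true codes a Kripke frame.
\end{lemma}

\begin{proof}
Let $(h,i)$ be one of the pairs in (A2), and let $Z\subseteq M_i$. From each $i$-row, select the point of color $c_{i,1}$ if the class of the row is in $Z$, and the other point otherwise. Let $p$ be the set of selected points. Overlapping $i$-rows have the same class, so $p$ meets each $i$-row in exactly the point selected from it. By (A2), there is a column $Y$ of type $h$ with $Y\cap c_i\subseteq p$. Then $Y^i=Z$.

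For $i=1,2$, the pairs $(Y^0,Y^i)$ with $Y$ of type $0$ thus form a relation with domain $\mathcal P(M_0)$ and range $\mathcal P(M_i)$. By $L_1$, it is an order isomorphism. It preserves singletons and arbitrary unions, so it is induced by a bijection. Use these bijections to identify $M_1$ and $M_2$ with $M=M_0$. The columns of type $0$ now have the required triples.

Consequently, $L_2$ says that for all columns $Y,\tilde Y$ of type $1$,
\begin{equation}\label{adj}
\tilde Y^0\subseteq Y^1\iff Y^0\subseteq\tilde Y^2.
\end{equation}
For each $m\in M$, choose a column $Y_m$ of type $1$ with $Y_m^0=\{m\}$. Define $mRm'$ by $m'\notin Y_m^2$. Let $Y$ have type $1$. By \eqref{adj}, $m\in Y^1$ if and only if $Y^0\subseteq Y_m^2$. So $Y^1=f_1(Y^0)$. By \eqref{adj} again, $m\in Y^2$ if and only if $Y^0\subseteq Y_m^1=f_1(\{m\})$. So $Y^2=f_2(Y^0)$. Every subset of $M$ occurs as $Y^0$, by the first paragraph.
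\end{proof}

A \emph{Kripke formula} is built from atoms by $\neg$, $\wedge$, and one diamond $\blacklozenge$. For such a formula $\delta$, we define a law $L_\delta$. It has a variable $y_\theta$ of type $0$ for each subformula $\theta$, and a variable $z_\theta$ of type $1$ for each subformula $\blacklozenge\theta$. Writing $-$ for complement, it says: if
\[
y^0_{\neg\theta}=-y^0_\theta,\qquad
y^0_{\theta\wedge\theta'}=y^0_\theta\cap y^0_{\theta'},\qquad
z^0_\theta=y^0_\theta,\qquad
y^1_{\blacklozenge\theta}=-z^1_\theta
\]
for all subformulas of the respective forms, then $-y^0_\delta=\emptyset$.

In a table coding $F$, the hypotheses say exactly that the $y^0_\theta$ are the truth sets of the subformulas under a valuation on $F$. Every valuation occurs. So $L_\delta$ is true if and only if $F$ validates $\delta$. Define
\[
\beta=\pin\to\big(\text{(A1)}\wedge\text{(A2)}\wedge L_1^\sharp\wedge L_2^\sharp\big),
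\qquad
\delta^*=\pin\to L_\delta^\sharp.
\]

\begin{theorem}\label{exact}
Let $\Delta\cup\{\gamma\}$ be a set of Kripke formulas.
\begin{enumerate}
\item $T(F)$ validates $\beta$. It validates $\gamma^*$ if and only if $F$ validates $\gamma$.
\item Suppose an exact table validates $\beta$ and all $\delta^*$ with $\delta\in\Delta$, but not $\gamma^*$. Then some Kripke frame validates $\Delta$ but not $\gamma$. This frame is finite if the table is.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) The colors $d_{u,j}$ occur only in $\pin$. By Lemma \ref{rigid}, it therefore suffices to consider the standard coloring. With it, $T(F)$ is paired and codes $F$. The law $L_1$ is immediate, and $L_2$ is \eqref{galois}. For (A2), suppose $p$ meets every $i$-row. Choose $Z$ with $\langle Z,Z,Z\rangle\cap c_i\subseteq p$. The column for $Z$ through $t_h$ is the required witness. Lemmas \ref{paired} and \ref{laws} give both claims.

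(2) A valuation refuting $\gamma^*$ satisfies $\pin$. Fix its coloring. The consequent of $\beta$ and all $L_\delta^\sharp$ with $\delta\in\Delta$ hold in this colored table, and $L_\gamma^\sharp$ does not. By Lemmas \ref{paired}, \ref{laws}, and \ref{decode}, the table codes a frame as required. The points of this frame are classes of rows, which gives the finiteness claim.
\end{proof}

\paragraph{Remarks}
Recovering a relation from two operations satisfying \eqref{galois} is the classical argument for conjugate operators \cite{JT51}. Naming subformulas by variables, and representing a bit by a choice between two points, are also standard devices. The coding is compatible with Lemma \ref{filtration} because an image of a single-coalition-first game need not be single-coalition-first.

\section{Coding exact tables by nondeterministic games}\label{nondet}

Without determinism, a row can meet a column in many points, and there need not be any minimal rows. We now give axioms that define an exact table inside such a game. The intended game contains two copies of the table, and the intersection condition is used to pass between them.

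\subsection{Doubling a table}

\begin{definition}[The game $T^+(F)$]
Let $T(F)=(W,\ZZ_a,\ZZ_b)$. Let $V$ be the disjoint union of four \emph{parts}: $P_0=W\times\{0\}$, $P_1=W\times\{1\}$, a one-point set $P_a$, and a two-point set $P_b$. On $V\cup\{*_a,*_b\}$, take the table with:
\begin{itemize}
\item \emph{main rows} $\{*_a\}\cup P_l\cup(Z\times\{0,1\})$, for $l\in\{a,b\}$ and $Z\in\ZZ_l$;
\item \emph{auxiliary rows} $\{*_a,*_b,x\}$, for $x\in V$;
\item \emph{main columns} $\{*_b\}\cup(V\setminus(Z\times\{h\}))$, for $Z\in\ZZ_a\cup\ZZ_b$ and $h\in\{0,1\}$;
\item \emph{auxiliary columns} $\{*_a,*_b\}\cup P_j$, for $j\in\{0,1,a,b\}$.
\end{itemize}
The auxiliary rows cover all points, as do the auxiliary columns. A main row meets a main column in $P_a$ or $P_b$, and every other row and column share a star. Let $T^+(F)$ be the single-coalition-first $\mathtt{SI}$-game given by Lemma \ref{tables}(2).
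\end{definition}

Reserve new atoms $e_a,e_b,r_0,r_1,r_a,r_b$, and put $e=e_a\vee e_b$ and $r=r_0\vee r_1$. Their \emph{standard values} are $e_l=\{*_l\}$ and $r_j=P_j$. Let $\pin^+$ be the conjunction of:
\begin{itemize}
\item[(Q1)] $\Box(\text{exactly one of the six atoms is true})$;
\item[(Q2)] $[a](e\vee r_j)\wedge[b](e\vee r_j)$, for $j\in\{0,1,a,b\}$;
\item[(Q3)] $\neg[a]e\wedge\neg[a]\neg e_a\wedge\neg[b]\neg e_b$;
\item[(Q4)] $\Diamond(r_b\wedge o)\wedge\Diamond(r_b\wedge\neg o)$ and, for $h\in\{0,1\}$, $\Diamond(r_h\wedge o)\wedge\Diamond(r_h\wedge\neg o\wedge o')\wedge\Diamond(r_h\wedge\neg o\wedge\neg o')$.
\end{itemize}
The atoms $o,o'$ are used nowhere else. With suitable values for them, the standard values satisfy $\pin^+$.

\begin{lemma}\label{rigidplus}
Up to an automorphism of the table of $T^+(F)$, every valuation satisfying $\pin^+$ gives the six atoms their standard values.
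\end{lemma}

\begin{proof}
Every row contains $*_a$ and every column contains $*_b$. By (Q1) and (Q2), both stars belong to $e$. By $\neg[a]e$ and the auxiliary rows, no point of $V$ belongs to $e$. The rest of (Q3), applied to a main row and a main column, gives $e_a=\{*_a\}$ and $e_b=\{*_b\}$.

Every column includes a part. By (Q2), each of the four disjoint sets $r_j$ includes a part, so they are the four parts in some order. By (Q4), $r_0$ and $r_1$ have at least three points and $r_b$ has at least two. Thus the only freedom is to exchange $P_0$ and $P_1$, and this exchange is an automorphism.
\end{proof}

\subsection{Recovering an exact table from a game}

For $l\in\{a,b\}$, let $\bar l$ be the other index. For $h\in\{0,1\}$, define
\begin{align*}
\mathsf A_l\theta&=[a](\neg e_b\wedge\neg r_{\bar l}\wedge(r\to\theta)), &
\mathsf B\theta&=[b](\neg e_a\wedge(r\to\theta)),\\
\mathsf J_l\theta&=[\AG](\neg e\wedge\neg r_{\bar l}\wedge(r\to\theta)), &
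\mathsf E_{l,h}(\theta)&=\mathsf A_l\theta\wedge\mathsf B\neg(\theta\wedge r_h).
\end{align*}
We also apply these operators directly to sets of outcomes. Let $\eta$ be the conjunction of the following formulas, for all $l$ and $h$:
\begin{itemize}
\item[(B1)] $[l]p\to\Box(e_l\to p)$;
\item[(B2)] $[b](\neg e_a\wedge p)\to\Box((r_a\vee r_b\vee r_0)\to p)\vee\Box((r_a\vee r_b\vee r_1)\to p)$;
\item[(B3)] $\mathsf A_lp\to\Diamond(p\wedge r_h)\wedge\mathsf J_l(p\wedge r_h)$;
\item[(B4)] $\mathsf E_{l,1}(p)\wedge\mathsf E_{l,0}(q)\wedge\Box((q\wedge r_1)\to p)\to\Box((q\wedge r_0)\to p)$;
\item[(B5)] $\mathsf E_{a,0}(p)\wedge\mathsf E_{b,0}(q)\to\Diamond\xi\wedge(\Box(\xi\to p')\vee\Box(\xi\to\neg p'))$, where $\xi=r_0\wedge p\wedge q$;
\item[(B6)] $\mathsf E_{a,0}(p)\wedge\mathsf E_{a,0}(q)\wedge\Box((r_0\wedge p)\to q)\to\Box((r_0\wedge q)\to p)$.
\end{itemize}

Given a game and values of the reserved atoms satisfying $\pin^+$, the \emph{inner table} is $(r_0,\ZZ'_a,\ZZ'_b)$, where
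\[
\ZZ'_l=\{P\cap r_0\mid P\text{ is a set of outcomes with }\mathsf E_{l,0}(P)\}.
\]
As before, a formula \emph{holds} if it is true under all valuations of the other atoms.

\begin{lemma}\label{intended}
In $T^+(F)$ with the standard values, $\eta$ holds and the inner table is isomorphic to $T(F)$.
\end{lemma}

\begin{proof}
The operators $\mathsf A_l$ and $\mathsf B$ exclude auxiliary rows and columns. So $\mathsf A_lP$ says that $P\supseteq Z\times\{0,1\}$ for some $Z\in\ZZ_l$. Given this, $\mathsf B\neg(P\wedge r_h)$ says that $P\cap P_h\subseteq Z'\times\{h\}$ for some $Z'\in\ZZ_a\cup\ZZ_b$.

No member of $\ZZ_a\cup\ZZ_b$ properly includes another. Indeed, the rows of $T(F)$ partition $W$, each column selects one point from each row, and all these sets have at least two points. Hence
\[
\mathsf E_{l,h}(P)\iff P\cap P_h=Z\times\{h\}\ \text{ and }\ P\supseteq Z\times\{1-h\}\ \text{ for some }Z\in\ZZ_l.
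\]
This identifies the inner table with $T(F)$, and (B5) and (B6) follow from its exactness. In (B4), let $Z$ and $Z'$ be the sets corresponding to $p$ and $q$. The third hypothesis gives $Z'\subseteq Z$, so $q\cap P_0=Z'\times\{0\}\subseteq p$.

Axioms (B1) and (B2) are immediate from the construction. For (B3), the main row for $Z$ meets the main column omitting $Z\times\{1-h\}$ in exactly $P_l\cup(Z\times\{h\})$.
\end{proof}

For a table formula $\chi$ without reserved atoms, obtain $\chi^\circ$ by replacing each $[l]\theta$, for $l\in\{a,b\}$, by $\mathsf A_l(r_0\to\theta)$, and each $\Box\theta$ by $\Box(r_0\to\theta)$.

\begin{lemma}\label{inner}
Take a single-coalition-first $\mathtt{SI}$-game, with values of the reserved atoms such that $\pin^+$ is true and $\eta$ holds. Then the inner table is exact. Under every valuation of the other atoms, $\chi^\circ$ is true in the game if and only if $\chi$ is true in the inner table.
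\end{lemma}

\begin{proof}
Exactness is stated by (B5) and (B6). For the rest, we first show:
\begin{quote}
$(\dagger)$ If $\mathsf A_lP$ and $h\in\{0,1\}$, then there is a set $U$ with $\mathsf E_{l,1-h}(U)$ and $U\cap r_h\subseteq P$.
\end{quote}
By (B3), we have $\mathsf J_l(P\cap r_h)$. By Lemma \ref{tables}(1), there are a row $U$ and a column $Y$ such that $U\cap Y$ avoids $e$, $r_{\bar l}$, and $r_{1-h}$, and $U\cap Y\cap r_h\subseteq P$.

By (B1), $U\supseteq e_a$ and $Y\supseteq e_b$. So $U$ avoids $e_b$ and $Y$ avoids $e_a$. By (B2), $Y$ includes $r_a$, $r_b$, and one of $r_0,r_1$. In particular, $U$ avoids $r_{\bar l}$, so $\mathsf A_lU$. By (B3), $U$ meets $r_{1-h}$. Thus $Y$ cannot include $r_{1-h}$, and so it includes $r_h$. This gives $U\cap r_h\subseteq P$. Finally, $Y$ witnesses $\mathsf B\neg(U\wedge r_{1-h})$. This proves $(\dagger)$.

Suppose $\mathsf A_l(r_0\to\theta)$. By $(\dagger)$ with $h=0$, there is $U$ with $\mathsf E_{l,1}(U)$ and $U\cap r_0\subseteq\theta$. Apply $(\dagger)$ to $U$ with $h=1$. We get $U'$ with $\mathsf E_{l,0}(U')$ and $U'\cap r_1\subseteq U$. By (B4), $U'\cap r_0\subseteq U$. So $U'\cap r_0$ is a member of $\ZZ'_l$ included in $\theta$.

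Conversely, suppose $\mathsf E_{l,0}(P)$ and $P\cap r_0\subseteq\theta$. Then $\mathsf A_lP$, and monotonicity gives $\mathsf A_l(r_0\to\theta)$. The cases of $\Box$ and the Boolean connectives are immediate.
\end{proof}

\section{One axiom gives second-order logic in each of the eight classes}\label{results}

Let $\mathsf{meet}$ be the conjunction of $[l]p\wedge[l]q\to\Diamond(p\wedge q)$ for $l\in\{a,b\}$. It is valid in $T^+(F)$, since all rows contain $*_a$ and all columns contain $*_b$. Define one-step formulas as follows:
\[
\begin{array}{lll}
\text{if }\mathtt D\in\X: & \beta_\X=\mathsf{si}\wedge\beta, & \delta^\X=\delta^*;\\[3pt]
\text{if }\mathtt D\notin\X: & \beta_\X=\mathsf{si}\wedge\mathsf{meet}\wedge(\pin^+\to(\eta\wedge\beta^\circ)),\quad & \delta^\X=\pin^+\to(\delta^*)^\circ.
\end{array}
\]
The map $\delta\mapsto\delta^\X$ is computable. Put $\Delta^\X=\{\beta_\X\}\cup\{\delta^\X\mid\delta\in\Delta\}$.

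\begin{theorem}[Embedding of Kripke frame consequence]\label{embedding}
Let $|\AG|\geq2$. For every $\X$ and every set $\Delta\cup\{\gamma\}$ of Kripke formulas, the following are equivalent:
\begin{enumerate}
\item every Kripke frame validating $\Delta$ validates $\gamma$;
\item every single-coalition-first $\X$-frame validating $\Delta^\X$ validates $\gamma^\X$.
\end{enumerate}
They remain equivalent when both are restricted to finite frames.
\end{theorem}

\begin{proof}
Suppose $F$ validates $\Delta$ but not $\gamma$. If $\mathtt D\in\X$, take the $\SID$-game with table $T(F)$ given by Lemma \ref{tables}(2). Otherwise, take $T^+(F)$. In either case we have a single-coalition-first $\X$-game. It validates $\Delta^\X$ but not $\gamma^\X$, by Theorem \ref{exact}(1) and, in the second case, Lemmas \ref{rigidplus}, \ref{intended}, and \ref{inner}. Playing it at each of its outcomes gives a frame refuting (2).

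Suppose (2) fails. Then some single-coalition-first $\X$-game validates $\Delta^\X$ but not $\gamma^\X$. It is serial and independent by Lemma \ref{tables}(1). If $\mathtt D\in\X$, its table is exact. If $\mathtt D\notin\X$, fix the values of the reserved atoms in a valuation refuting $\gamma^\X$. Then $\pin^+$ is true and $\eta$ holds, so Lemma \ref{inner} applies to the inner table. In either case we obtain an exact table validating $\beta$ and all $\delta^*$ with $\delta\in\Delta$, but not $\gamma^*$. By Theorem \ref{exact}(2), (1) fails.

Both constructions preserve finiteness.
\end{proof}

We use the following result of Thomason.

\begin{theorem}[\cite{Tho75}]\label{thomason}
There are a Kripke formula $\delta_0$ and a computable map $\psi\mapsto\gamma_\psi$, from monadic second-order sentences about one binary relation to Kripke formulas, such that $\psi$ is valid if and only if every Kripke frame validating $\delta_0$ validates $\gamma_\psi$.
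\end{theorem}

It is well known that validity of these sentences is many-one equivalent to validity in full second-order logic with standard semantics. This follows from the reduction to monadic quantifiers \cite{Hin55} and the usual coding of finitely many relations by one binary relation.

\begin{theorem}[Main theorem]\label{main}
Let $|\AG|\geq2$. For each of the eight combinations $\X$, the one-step formula $\phi=\beta_\X\wedge\delta_0^\X$ has the following properties:
\begin{enumerate}
\item $\Grand_\X(\phi)$ is decidable;
\item $\Single_\X(\phi)$ is many-one equivalent to second-order validity, and so is the set of its one-step members;
\item $\Clear_\X(\phi)$, which is also the logic of the tree-like $\X$-frames validating $\phi$, is decidable.
\end{enumerate}
Moreover, $\Single_\X(\phi')$ is many-one reducible to second-order validity for every one-step formula $\phi'$.
\end{theorem}

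\begin{proof}
Statement (1) is Fact \ref{grand}.

A frame is a relational structure with one sort for states and one for actions. Being a single-coalition-first $\X$-frame is a first-order property, and validity of a given formula is a second-order property. This gives the last statement and the upper bounds in (2). By Theorems \ref{embedding} and \ref{thomason}, $\psi$ is valid if and only if the one-step formula $\gamma_\psi^\X$ belongs to $\Single_\X(\phi)$. This gives the lower bounds.

For (3), first let $\mathtt D\in\X$. A clear $\X$-frame validating $\mathsf{si}$ is an $\SID$-frame, by Lemma \ref{tables}(1). So $\Clear_\X(\phi)=\Clear_\SID(\phi)$, which is decidable by Theorem \ref{bounded}.

Now let $\mathtt D\notin\X$. In a clear game, distinct joint actions of a coalition have disjoint outcome sets. So a clear game validating $\mathsf{si}\wedge\mathsf{meet}$ has exactly one available profile. Conversely, a game with exactly one available profile is a clear $\X$-game and validates $\mathsf{si}\wedge\mathsf{meet}$. It has a single row, so (Q1) and (Q2) imply $[a]e$, contrary to (Q3). Thus $\pin^+$ is never true in it, and it validates $\phi$. Therefore $\Clear_\X(\phi)$ is the logic $\mathbf{KD}$ of serial Kripke frames, with every $[C]$ read as the box. This logic is decidable.
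\end{proof}

Two agents are necessary: with one agent, every frame is single-coalition-first.

For the last result we use two further facts. It is undecidable, given Kripke formulas $\delta$ and $\gamma$, whether every finite Kripke frame validating $\delta$ validates $\gamma$. This is due to Chagrov; see \cite[Chapter 16]{CZ97}. Also, continuum many modal logics are logics of classes of Kripke frames \cite{Fin74}.

\begin{corollary}\label{cor}
Let $|\AG|\geq2$, and fix $\X$.
\begin{enumerate}
\item There is no computable function $g$ with the following property: whenever $\chi$ is satisfiable in a finite single-coalition-first $\X$-frame validating a one-step formula $\phi$, it is satisfiable in such a frame with at most $g(|\phi|+|\chi|)$ states.
\item As $\Gamma$ ranges over sets of one-step formulas, there are continuum many logics $\Single_\X(\Gamma)$.
\end{enumerate}
\end{corollary}

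\begin{proof}
(1) In a single-coalition-first game, actions of an agent with equal outcome sets can be merged without affecting actual powers or the properties in $\X$. So frames with $n$ states need at most $2^n$ actions, and can be searched exhaustively. Applying $g$ to $\beta_\X\wedge\delta^\X$ and $\neg\gamma^\X$ would then decide Chagrov's problem, by the finite case of Theorem \ref{embedding}.

(2) If $\Delta$ is the logic of a class of Kripke frames, Theorem \ref{embedding} gives $\Delta=\{\gamma\mid\gamma^\X\in\Single_\X(\Delta^\X)\}$. So different such $\Delta$ give different logics.
\end{proof}

In contrast with (1), $2^{|\chi|}$ states always suffice for grand-coalition-first frames, by Lemma \ref{filtration}. In contrast with (2), there are only countably many logics $\Clear_\SID(\Gamma)$, by Theorem \ref{bounded}.

\section{Conclusion}\label{end}

For one-step extensions of Coalition Logic, the equivalence of the seven kinds of frames extends exactly to the logics $\Bd(\DD)$. With at least two agents, in each of the eight classes, one further one-step axiom can make the single-coalition-first logic as hard as second-order logic while the other logics remain decidable. So the choice of this kind of frame, which makes no difference for the eight basic logics, matters once further principles about powers are imposed.

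We leave two questions open. Is it decidable, given a one-step formula $\phi$, whether $\Grand_\X(\phi)=\Single_\X(\phi)$? And how complex can $\Clear_\X(\phi)$ be for arbitrary one-step $\phi$ when independence or determinism is not assumed?

\end{document}
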